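# COMMON MULTIPLIERS IN SECOND ORDER CONDITIONS FOR OPTIMAL CONTROL: THE WIDTH OF A SET OF CRITICAL VARIATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weak local minimum of an optimal control problem with a convex control set and finitely many integral constraints is studied. We ask which sets of critical variations must share a multiplier in the second order condition, judging from the linearized problem alone. Adjoin to each state variation the running first variations of the integrals. If these extended states lie on one ray at each instant, a common multiplier exists, without any normality assumption. More generally, call the largest dimension that they span the *width* of the set. For regular equality constraints, a subset of width $k$ of the largest linear space of critical variations has a common multiplier whenever any $k$ elements of that space have one. Thus that space can be tested $n+\rho$ variations at a time, where $n$ is the state dimension and $\rho$ is the rank of the first variations. This number is sharp. No such bound holds for one-sided control variations.

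## 1. INTRODUCTION

Following Warga [2], Kazemi-Dehkordi and Shin [1] give two second order conditions for problems with control and integral constraints. In one, as in [3], [4], the multiplier depends on the critical variation. In the other, one multiplier serves a whole set of variations, provided that the cross terms of the second variations vanish or have a favorable sign on every pair. Remark 4.2 of [1] describes this proviso as essential.

We ask whether it can be replaced by a hypothesis that involves no second derivatives. It can: the variations need only point in the same direction at each instant. The same construction determines how many variations must be tested together to decide whether one multiplier serves them all.

The general results known to us deteriorate as the number $q$ of functionals grows.

- The index theorems of Arutyunov and Agrachev [5], [6] give one multiplier on an unspecified subspace, whose codimension is bounded in terms of $q$.
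- If the normalized multipliers form a compact convex set, Helly's theorem allows testing $q$ variations at a time. On a linear space, the rank bound of Barvinok and Pataki [7], [8] lowers this to about $\sqrt{2q}$.
- The approximate S-procedure of Nemirovski, Roos and Terlaky [9] loses a factor of order $\log q$. The lossless S-procedure of Megretski and Treil [10] allows any $q$, but uses time invariance and an infinite horizon.

Our bounds hold for time-varying systems on a finite interval and do not involve $q$.

Several ingredients are borrowed. For a scalar state, our construction amounts to replacing $y_1,\dots,y_p$ by $(\sum y_j^2)^{1/2}$, the "hidden convexity" of Dirichlet integrals [11]. The closest relatives of Lemma 5.3 are the covariance representations of Bamieh [12], the rank-one decomposition of semidefinite trajectories used by Vladu, Megretski and Rantzer [13], and the tree-width bounds for low rank matrix completion [14]. Here the number of trajectories is controlled by the instantaneous rank, which may vary arbitrarily in time, and in rank one the control constraints are preserved. The frames in Lemma 5.2 are matched as in Uhlmann's parallel transport [15]. Chattering is classical [16], and the final fixed point argument follows [1], [2].

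Sections 2 and 3 describe the problem and hypotheses, and Section 4 states the results. Section 5 contains the basic construction, Section 6 finishes the proofs, and Section 7 concludes.

## 2. STATEMENT OF THE PROBLEM

Let $I=[t_1,t_2]$, $U\subseteq\mathbb R^m$ and $q=1+M+N$. Let $f$ and $\Psi=(\phi_0,\phi,\psi)$ map $I\times\mathbb R^n\times\mathbb R^m$ into $\mathbb R^n$ and $\mathbb R\times\mathbb R^M\times\mathbb R^N$, respectively. Over absolutely continuous $x$ and measurable $u$, minimize

$$\int_I\phi_0(t,x,u)\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,u),\quad u(t)\in U\quad\text{a.e.},\qquad x(t_1)=x_1, \tag{2}$$

$$\int_I\phi(t,x,u)\,dt=0,\qquad \int_I\psi(t,x,u)\,dt\le0. \tag{3}$$

A fixed right endpoint can be included among the equalities in (3).

## 3. NOTATION AND ASSUMPTIONS

A bar denotes evaluation along a fixed admissible pair $(\bar x,\bar u)$.

**A1.** $f$ and $\Psi$ are measurable in $t$ and $C^2$ in $(x,u)$.

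**A2.** On a tube of fixed radius about $(\bar x,\bar u)$, these functions and their first and second derivatives in $(x,u)$ are bounded by an integrable function $\omega(t)$.

**A3.** $U$ is convex.

**A4.** $(\bar x,\bar u)$ is optimal among admissible pairs with $\|u-\bar u\|_\infty$ small, and all inequalities in (3) are active.

Inactive inequalities may be deleted and given zero multipliers.

Let $F(v)\in\mathbb R^q$ be the increment of $\int_I\Psi\,dt$ when $\bar u$ is replaced by $\bar u+v$. By dominated convergence, the integral form of the state equation is a $C^2$ equation on $C\times L_\infty$. Its derivative in $x$ is the identity minus a Volterra operator, and so is invertible. Hence $F$ is $C^2$ near $0\in L_\infty$, and

$$F(v)=F'v+\tfrac12Q(v)+o(\|v\|_\infty^2) \tag{4}$$

with $Q$ a bounded quadratic map. By Gronwall's inequality, $F$ is Lipschitz for the seminorm $\int\omega|v|$ on a small ball of $L_\infty$.

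The **extended state** of $v\in L_\infty$ is $\xi_v=(y,\zeta)$, where

$$\dot y=\bar f_xy+\bar f_uv,\qquad \dot\zeta=\bar\Psi_xy+\bar\Psi_uv,\qquad \xi_v(t_1)=0. \tag{5}$$

Thus $\zeta(t_2)=F'v$. For $l\in\mathbb R^q$ put $H=l^T\Psi+\lambda^Tf$, where $-\dot\lambda^T=\bar H_x$ and $\lambda(t_2)=0$. The usual integration by parts [1, Section 6] gives

$$l^TF'v=\int_I\bar H_uv\,dt,\qquad l^TQ(v)=\int_I\big[\bar H_{xx}(y,y)+2\bar H_{xu}(y,v)+\bar H_{uu}(v,v)\big]dt. \tag{6}$$

An **integral form** is the integral of a quadratic form in $(\xi_v(t),v(t))$ with integrable coefficients. By (6), the components of $Q$ are integral forms.

Let $\widetilde U$ be the convex cone of all $v\in L_\infty$ such that $\bar u+\epsilon v\in U$ a.e. for some $\epsilon>0$. By A3,

$$v_1,\dots,v_p\in\widetilde U,\quad 0\le g_j(t)\le c\ \text{ measurable}\quad\Longrightarrow\quad\sum g_jv_j\in\widetilde U, \tag{7}$$

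with an $\epsilon$ depending only on $c$ and the $v_j$. Finally, set

$$\rho=\operatorname{rank}F',\qquad \nu=\dim\operatorname{span}\{\xi_v(t_2):v\in\widetilde U\}.$$

Then $\nu\le n+\rho$. If $F'v$ depends only on $y(t_2)$, then $\nu\le n$.

## 4. MAIN RESULTS

Put $\mathcal P=[0,\infty)\times\{0\}\times[0,\infty)^N\subseteq\mathbb R^q$. The cone of critical variations and its largest linear subspace are

$$Y_\alpha=\{v\in\widetilde U:F'v\in-\mathcal P\},\qquad Y_0=Y_\alpha\cap(-Y_\alpha).$$

A **multiplier** is a vector $l=(l_0,l_1,l_2)\ne0$ with $l_0\ge0$, $l_2\ge0$, and $l^TF'v\ge0$ for all $v\in\widetilde U$. It is **common** to a set $Y$ if $l^TQ(v)\ge0$ for all $v\in Y$.

The **width** of $Y$ is

$$w(Y)=\max_{t\in I}\ \dim\operatorname{span}\{\xi_v(t):v\in Y\}.$$

Cutting off the controls after time $t$ shows that $w(\widetilde U)\le\nu$. We call $Y$ **aligned** if, for each $t$, all $\xi_v(t)$ with $v\in Y$ lie on one closed ray from the origin. The ray may depend on $t$.

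**Theorem 4.1.** Under A1–A4, a set $Y\subseteq Y_\alpha$ has a common multiplier in each of the following cases:

(a) $Y$ is aligned;

(b) $w(Y)\le1$ and $-Y\subseteq\widetilde U$.

In particular, if $\widetilde U=-\widetilde U$ and $\nu\le1$, one multiplier is common to all critical variations.

**Remark 4.1.** The pairwise condition of [1], [2] is $Q(v,v')\in-\mathcal P$ for distinct $v,v'\in Y$. A linear space satisfies it only if $Q$ vanishes on that space, whereas Theorem 4.1 places no restriction on $Q$. For instance, let $\dot x=u$ and $U=\mathbb R^n$, fix both endpoints, and suppose that $\bar x$ satisfies the Euler equation of every integrand. Then $\zeta=\bar\Psi_uy$. For each Lipschitz vector field $d(t)$, one multiplier therefore serves all variations $y=c(t)d(t)$ with $c$ scalar, Lipschitz and zero at both ends. When $n=1$, these are all the critical variations.

For larger widths we assume that the equality constraints are regular:

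**A5.** No multiplier has both $l_0=0$ and $l_2=0$.

This is automatic if $M=0$. Under A5, the multipliers with $l_0+\sum_jl_{2j}=1$ form a compact convex set $\Lambda$, which is nonempty by Theorem 4.1.

For a cone $K$, let $\kappa(K)$ be the least $k$ such that every finite sum of matrices $zz^T$, $z\in K$, is a sum of $k$ such matrices. If $K$ spans at most $\nu$ dimensions, Carathéodory's theorem gives $\kappa(K)\le\nu(\nu+1)/2$.

**Theorem 4.2.** Assume A1–A5, and let $k\ge1$.

(a) If any $k$ elements of $Y_0$ have a common multiplier, then so does every $Y\subseteq Y_0$ with $w(Y)\le k$. This includes $Y=Y_0$ when $k\ge\nu$, and in particular when $k=n+\rho$.

(b) Suppose $\widetilde U=-\widetilde U$. Let $K=\{\xi_v(t_2):v\in Y_\alpha\}$ and $k\ge\max\{\nu,\kappa(K)\}$. If any $k$ elements of $Y_\alpha$ have a common multiplier, then so does $Y_\alpha$.

The width also limits how badly the best single multiplier can fail.

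**Theorem 4.3.** (a) Assume A1–A5. Let $R$ be an integral form such that $l^TQ+R\ge0$ on $Y_0$ for every $l\in\Lambda$. If $Y\subseteq Y_0$ has width at most $k$, where $k\ge1$, then some $l\in\Lambda$ satisfies

$$l^TQ+\Big(1-\frac1k\Big)R\ge0\quad\text{on }Y.$$

(b) Consider $\dot y=A(t)y+B(t)v$, $y(t_1)=0$, with $n$ states and integrable coefficients. Let $P_0,\dots,P_N,R$ be integral forms in $(y,v)$ with $\max_jP_j\ge R$ on $L_\infty$. Suppose that $n=1$, or that all $P_j$ are nonnegative. Then there are $l_j\ge0$ with $\sum l_j=1$ such that $n\sum l_jP_j\ge R$ on $L_\infty$.

Thus, for a scalar state, the finite-horizon S-procedure is lossless for any number of indefinite forms.

**Theorem 4.4.** There are problems with the following properties. Each has linear dynamics, satisfies A1–A5, and has a global minimum at $(0,0)$.

(a) Prescribe a linear system as in Theorem 4.3(b), an integer $k\ge1$, and a set $Y\subseteq L_\infty$ whose states span more than $k$ dimensions at some instant. For $U=\mathbb R^m$ and suitable quadratic integrands, $F'=0$ and any $k$ variations have a common multiplier, but $Y$ has none.

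(b) For any $n\ge1$ and $\rho\ge0$ with $n+\rho\ge2$, there is a problem with $Y_0=Y_\alpha$ in which any $n+\rho-1$ critical variations have a common multiplier, but $Y_0$ has none.

(c) Every polyhedral cone in $\mathbb R^n$, $n\ge2$, with nonempty interior occurs, up to isomorphism, as the cone $K$ of a problem with $\widetilde U=L_\infty$ and $\nu=n$ in which any $\kappa(K)-1$ critical variations have a common multiplier, but $Y_\alpha$ has none.

(d) The constants $1-1/k$ and $n$ in Theorem 4.3 cannot be decreased.

(e) For every $N\ge1$ there is a problem for the double integrator, with $U=[0,\infty)$, $M=0$ and $\nu=2$, in which any $N$ critical variations have a common multiplier, but $Y_\alpha$ has none. There is also a problem with $\nu=1$ and $U$ a half-plane in which two critical variations have no common multiplier.

**Remark 4.2.** Fix linear dynamics and $U=\mathbb R^m$, and consider all integrands for which $(0,0)$ is a minimum and $F'=0$. By Theorems 4.1(b) and 4.4(a), a set $Y$ has a common multiplier for every such choice **if and only if** $w(Y)\le1$.

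**Remark 4.3.** Part (b) of Theorem 4.4 shows that $\zeta$ cannot be left out of the definition of width. In (c), if $K$ is an orthant, then $\kappa(K)$ is the maximal completely positive rank, which is asymptotic to $n^2/2$ [17]. Part (e) shows that two-sidedness is needed in Theorems 4.1(b) and 4.2.

**Remark 4.4.** As printed, condition (8) of [1] involves only the $xx$ and $uu$ derivatives of the integrands. It must be read as a condition on the full bilinear map $Q(v,v')$. Indeed, in the example for Theorem 4.4(a) with $\dot x=u\in\mathbb R^2$ and $k=1$, those derivatives vanish and there is no common multiplier.

## 5. COMPRESSION OF A FAMILY OF VARIATIONS

Multiply $\xi_v$ by the inverse fundamental matrix of (5). This preserves width, alignment and the class of integral forms, and reduces (5) to

$$\dot\xi_v=b(t)v,\qquad b\ \text{integrable}. \tag{8}$$

We use these coordinates in this section and in the proof of Theorem 4.1.

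For variations $v_1,\dots,v_p$, let $V(t)$ and $\Xi(t)$ be the matrices with columns $v_j(t)$ and $\xi_{v_j}(t)$. Let $\mathcal Q$ be any finite vector of integral forms. Then

$$\mathcal Q[V]:=\sum_j\mathcal Q(v_j)=\int_I\big[\alpha_t(\Xi\Xi^T)+\beta_t(\Xi V^T)+\gamma_t(VV^T)\big]dt, \tag{9}$$

where $\alpha_t,\beta_t,\gamma_t$ are linear maps, integrable in $t$. We shall approximate (9) using fewer columns. Matrix norms are operator norms, except that $|\cdot|_F$ is the Frobenius norm.

**Lemma 5.1.** Let $\Pi$ be a bounded Borel matrix function on $I$, and let $\epsilon>0$. There is a partition $t_1=\tau_0<\dots<\tau_r=t_2$ such that the oscillation of $\Xi$ on each subinterval is at most $\epsilon$, and

$$\sum_i|\Xi(\tau_{i+1})-\Xi(\tau_i)|\,|\Pi(\tau_{i+1})-\Pi(\tau_i)|\le\epsilon. \tag{10}$$

*Proof.* Use $s=t+\int_{t_1}^t|\dot\Xi|$ as the parameter, so that $\Xi$ is 1-Lipschitz. Take as nodes the two endpoints and the points of $a+h\mathbb Z$ between them. The two end terms in (10) are $O(h)$. The average over $a\in[0,h)$ of the sum of the other terms is at most $\int|\Pi(s+h)-\Pi(s)|\,ds$. This tends to zero with $h$, by continuity of translation in $L_1$. Choose $h$ small and then a suitable $a$. ∎

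**Lemma 5.2.** Consider a partition with the two properties in Lemma 5.1, and write $\Xi_i=\Xi(\tau_i)$ and $\Pi_i=\Pi(\tau_i)$. Suppose that $E_i$ are $p\times k$ matrices with orthonormal columns such that

$$E_iE_i^T=\Pi_i,\qquad \Xi_i\Pi_i=\Xi_i,\qquad C_i:=E_{i+1}^TE_i\ \text{ is symmetric positive semidefinite}.$$

Put $E(t)=E_i$ on $[\tau_i,\tau_{i+1})$ and $E(t_2)=E_r$. Then, for all $t\in I$,

$$|\Xi EE^T-\Xi|\le\epsilon,\qquad \Big|\int_{t_1}^t\dot\Xi E\,ds-\Xi(t)E(t)\Big|\le\epsilon. \tag{11}$$

*Proof.* The first estimate follows from $\Xi(t)(1-\Pi_i)=(\Xi(t)-\Xi_i)(1-\Pi_i)$. For the second, summation by parts gives

$$\Xi(t)E(t)-\int_{t_1}^t\dot\Xi E\,ds=\sum_{\tau_{i+1}\le t}\Xi_{i+1}(E_{i+1}-E_i).$$

Since $\Xi_{i+1}E_i=\Xi_{i+1}E_{i+1}C_i$ and $C_i=C_i^T$, we have

$$\begin{aligned}\Xi_{i+1}(E_{i+1}-E_i)(1+C_i)&=\Xi_{i+1}E_{i+1}(1-C_i^2)\\&=\Xi_{i+1}(1-\Pi_i)E_{i+1}\\&=(\Xi_{i+1}-\Xi_i)(\Pi_{i+1}-\Pi_i)E_{i+1}.\end{aligned}$$

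Now use $|(1+C_i)^{-1}|\le1$ and (10). ∎

**Lemma 5.3.** Suppose that $1\le k\le p$ and $\operatorname{rank}\Xi(t)\le k$ for all $t$. For every $\delta>0$ there is a bounded measurable $p\times k$ matrix function $G$ such that

$$|\mathcal Q[VG]-\mathcal Q[V]|<\delta,$$

and the matrix $Z$ of terminal extended states of the columns of $VG$ satisfies

$$ZZ^T=\Xi(t_2)\Xi(t_2)^T. \tag{12}$$

*Proof.* **Frames.** Apply the Gram–Schmidt process to the rows of $\Xi(t)$ followed by the standard basis, stopping after $k$ orthonormal vectors. This gives a Borel field $\Pi(t)$ of orthogonal projections of rank $k$ with $\Xi\Pi=\Xi$.

Fix $\epsilon\in(0,1)$ and take the partition of Lemma 5.1. Let $E_0$ be an orthonormal basis of the range of $\Pi_0$. Given $E_i$, take an orthonormal basis $E'$ of the range of $\Pi_{i+1}$ and a polar decomposition $E'^TE_i=WC_i$, with $W$ orthogonal. Set $E_{i+1}=E'W$. Then Lemma 5.2 applies.

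**Chattering.** Choose 1-periodic step functions $\Gamma_i$ with

$$\int_0^1\Gamma_i\,ds=E_i+O(\epsilon),\qquad \int_0^1\Gamma_i\Gamma_i^T\,ds=1. \tag{13}$$

Here and below, implied constants are independent of $\epsilon$ and of the partition. One such choice is

$$\Gamma_i(s)=E_i+(1-\Pi_i)\sigma(s)e_1^T,$$

where $\sigma$ spends equal time at each point of $\{-1,1\}^p$. Only (11) and (13) are used in the estimates that follow.

Put $G_\mu(t)=\Gamma_i(\mu t)$ on $[\tau_i,\tau_{i+1})$. As $\mu\to\infty$ with $\epsilon$ fixed, $G_\mu$ converges weak-star to a function $\widehat G=E+O(\epsilon)$, and $G_\mu G_\mu^T$ converges weak-star to the identity. The states $\int_{t_1}^t\dot\Xi G_\mu$ of $VG_\mu$ converge uniformly to $\widehat\Xi=\int_{t_1}^t\dot\Xi\widehat G$. Therefore

$$\mathcal Q[VG_\mu]\longrightarrow\int_I\big[\alpha_t(\widehat\Xi\widehat\Xi^T)+\beta_t(\widehat\Xi\widehat G^TV^T)+\gamma_t(VV^T)\big]dt.$$

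By (11),

$$\widehat\Xi=\Xi E+O(\epsilon),\qquad \widehat\Xi\widehat\Xi^T=\Xi\Xi^T+O(\epsilon),\qquad \widehat\Xi\widehat G^T=\Xi+O(\epsilon).$$

Hence, for large $\mu$,

$$\mathcal Q[VG_\mu]=\mathcal Q[V]+O(\epsilon),\qquad \int_I\dot\Xi G_\mu\,dt=\Xi(t_2)E_r+O(\epsilon). \tag{14}$$

**Terminal correction.** The operator $Tg=\int_I\dot\Xi g\,dt$ on $L_\infty(I,\mathbb R^p)$ has finite rank. Fix a linear right inverse $T^+$ on its range, independent of $\epsilon$. Acting on columns, set

$$G=G_\mu+T^+T(E_r-G_\mu).$$

Then $Z=TG=\Xi(t_2)E_r$, which gives (12). By (14), $\|G-G_\mu\|_\infty=O(\epsilon)$.

Put $\omega_1=1+|b|+|\beta|+|\gamma|$. The quadratic map $G\mapsto\mathcal Q[VG]$ is bounded for the norm $(\int\omega_1|G|_F^2)^{1/2}$. By (13), $\int\omega_1|G_\mu|_F^2\to p\int\omega_1$. For large $\mu$, the correction therefore changes $\mathcal Q[VG_\mu]$ by $O(\epsilon)$. It remains to take $\epsilon$ small. ∎

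**Lemma 5.4.** Let $\{v_1,\dots,v_p\}$ be aligned, let $\Theta\subset(0,\infty)^p$ be compact, and let $\delta>0$. There are uniformly bounded measurable functions $g_\theta:I\to[0,\infty)^p$, depending continuously in measure on $\theta\in\Theta$, such that $v_\theta=Vg_\theta$ satisfies

$$\Big|\mathcal Q(v_\theta)-\sum_j\theta_j\mathcal Q(v_j)\Big|<\delta,$$

and $\xi_{v_\theta}(t_2)$ is a nonnegative combination of the $\xi_{v_j}(t_2)$.

*Proof.* Let $a(t)$ be the unit vector in the direction of $(|\xi_{v_j}(t)|)_{j\le p}$, with $a(t)=e_1$ if $\Xi(t)=0$. By alignment, every row of $\Xi(t)$ is a multiple of $a(t)^T$. Apply Lemma 5.1 with $a$ in place of $\Pi$, and put

$$D=\operatorname{diag}(\sqrt{\theta_j}),\qquad E_i=\frac{Da(\tau_i)}{|Da(\tau_i)|}.$$

The map $a\mapsto Da/|Da|$ is Lipschitz on the unit sphere, uniformly on $\Theta$. The $E_i$ have nonnegative entries, so $E_{i+1}^TE_i\ge0$. Thus Lemma 5.2 applies to $\Xi D$, with $k=1$ and $O(\epsilon)$ in place of $\epsilon$, on one partition for all $\theta$.

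Define $\pi_{ij}=(1-\epsilon^2)(E_i)_j^2+\epsilon^2/p$. Divide $[0,1)$ into consecutive intervals of lengths $\pi_{i1},\dots,\pi_{ip}$, and let $\Gamma_i=e_j/\sqrt{\pi_{ij}}$ on the $j$th interval. The mean of $\Gamma_i\Gamma_i^T$ is the identity. The mean of $\Gamma_i$ has entries $\sqrt{\pi_{ij}}$, which differ from those of $E_i$ by at most $\epsilon$. So (13) holds, and $\Gamma_i\ge0$.

Apply the chattering step to $VD$. Periodic averaging is uniform over uniformly bounded periodic functions and over compact sets of test functions in $L_1$, as approximation by step functions shows. Consequently one $\mu$ gives (14), with $VD$ and $\Xi D$ in place of $V$ and $\Xi$, for all $\theta\in\Theta$.

Keep the operator $T$ of the unweighted family, and set

$$g_\theta=DG_\mu+T^+T\big(D(E_r-G_\mu)\big)+c\epsilon(1,\dots,1)^T.$$

The middle term is uniformly $O(\epsilon)$, so $g_\theta\ge0$ for a constant $c$ independent of $\epsilon$ and $\theta$. The terminal state is $\Xi(t_2)\big(DE_r+c\epsilon(1,\dots,1)^T\big)$, as required. As before, the last two terms of $g_\theta$ change $\mathcal Q$ by $O(\epsilon)$. Since $\mathcal Q[VD]=\sum\theta_j\mathcal Q(v_j)$, the estimate follows for small $\epsilon$.

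With $\epsilon$ and $\mu$ now fixed, the heights and switching points of $G_\mu$ are continuous in $\theta$. This gives boundedness and continuity in measure. ∎

## 6. COMPLETION OF PROOFS

**Proof of Theorem 4.1.** The unit multipliers form a compact set, so it suffices to treat $Y=\{v_1,\dots,v_p\}$.

(a) A common multiplier is exactly a nonzero vector that is nonnegative on the convex cone

$$\mathcal C=\Big\{\sum\theta_jQ(v_j)+F'h+\pi:\ \theta_j\ge0,\ h\in\widetilde U,\ \pi\in\mathcal P\Big\}.$$

Suppose there is none. Then $\mathcal C=\mathbb R^q$. After translating by $\sum Q(v_j)$, we see that every point has a representation with all $\theta_j\ge1$.

Let $e_0=(1,0,0)$, and let $S$ be a simplex containing the closed unit ball about $-e_0$. Represent the vertices of $S$ in this way and interpolate. This gives affine maps $\theta,h,\pi$ on $S$ with

$$s=\sum\theta_j(s)Q(v_j)+F'h(s)+\pi(s).$$

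Apply Lemma 5.4 with $\mathcal Q=Q$, $\Theta=\theta(S)$ and $\delta=1/2$. Each $v_\theta$ is critical, by (7) and the form of its terminal state. Put

$$z_s=\epsilon v_{\theta(s)}+\tfrac12\epsilon^2h(s),\qquad \Phi(s)=2\epsilon^{-2}\big(F(z_s)-\epsilon F'v_{\theta(s)}\big)+\pi(s).$$

For small $\epsilon$, (7) gives $\bar u+z_s\in U$ a.e. for all $s$. The map $\Phi$ is continuous, because $z_s$ is bounded and continuous in measure. By (4), $|\Phi(s)-s|\le1$ on $S$ for small $\epsilon$.

By Brouwer's theorem, the map $s\mapsto-e_0+s-\Phi(s)$ has a fixed point in $S$. At that point $\Phi(s)=-e_0$, so

$$F(z_s)=\epsilon F'v_{\theta(s)}-\tfrac12\epsilon^2\big(\pi(s)+e_0\big)\in-\mathcal P-\tfrac12\epsilon^2e_0.$$

Thus $\bar u+z_s$ is admissible and has lower cost. Since $\|z_s\|_\infty=O(\epsilon)$, this contradicts A4.

(b) On each component of $\{t:\Xi(t)\ne0\}$, choose a continuous unit vector $d(t)$ spanning the columns of $\Xi(t)$. If $\Xi(t_2)\ne0$, arrange that $d(t_2)$ is a positive multiple of one of those columns. Let $\sigma_j$ be the sign of $d^T\xi_{v_j}$ where $\xi_{v_j}\ne0$, and $1$ elsewhere.

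The function $\sigma_j$ is constant on each component of $\{\xi_{v_j}\ne0\}$, and $\dot\xi_{v_j}=0$ a.e. outside that set. Integrating (8) over the components shows that $\sigma_jv_j$ has state $\sigma_j\xi_{v_j}=|\xi_{v_j}|d$. The variations $\sigma_jv_j$ are therefore aligned. They belong to $\widetilde U$ by (7), and they are critical by the choice of $d(t_2)$. Since $Q(\sigma_jv_j)=Q(v_j)$, part (a) applies. ∎

**Lemma 6.1.** Let $\Omega_l$ be integral forms depending affinely on $l$ in a nonempty compact convex subset of a Euclidean space. Let $w(Y)\le k$, where $k\ge1$, and suppose that no $\Omega_l$ is nonnegative on $Y$. Then there are a matrix $V$, whose columns are nonnegative multiples of elements of $Y$, and a bounded measurable $G$ such that the $k$ columns $\tilde v_i$ of $VG$ satisfy (12) and

$$\sum_{i=1}^k\Omega_l(\tilde v_i)<0\quad\text{for all }l. \tag{15}$$

*Proof.* Compactness gives $v_1,\dots,v_p\in Y$ with $\max_l\min_j\Omega_l(v_j)<0$. Allowing repetitions, assume $p\ge k$. The minimax theorem gives $\theta_j\ge0$ with $\max_l\sum\theta_j\Omega_l(v_j)<0$. Apply Lemma 5.3 to the columns $\sqrt{\theta_j}\,v_j$, taking for $\mathcal Q$ the coefficients of the affine map $l\mapsto\Omega_l$. ∎

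**Proof of Theorem 4.2.** Suppose that the conclusion fails, and apply Lemma 6.1 with $\Omega_l=l^TQ$, $l\in\Lambda$.

(a) By (7), $\pm\tilde v_i\in\widetilde U$. By (12), the columns of $Z$ are linear combinations of those of $\Xi(t_2)$, so $F'\tilde v_i=0$. Thus $\tilde v_1,\dots,\tilde v_k\in Y_0$. By (15) they have no common multiplier, a contradiction.

(b) Take $Y=Y_\alpha$. Since $k\ge\kappa(K)$, we can write $ZZ^T=Z_1Z_1^T$, where $Z_1$ has $k$ columns, all in $K$. Then $Z_1=ZW$ for an orthogonal $W$. The columns of $VGW$ belong to $\widetilde U$ and have terminal states in $K$, so they are critical. By (9) they still satisfy (15), again a contradiction. ∎

**Proof of Theorem 4.3.** (a) Suppose there is no such $l$. Apply Lemma 6.1 with $\Omega_l=l^TQ+(1-1/k)R$. As above, $\tilde v_i\in Y_0$. Number these variations so that $R(\tilde v_1)$ is largest. For every $l\in\Lambda$,

$$(l^TQ+R)(\tilde v_1)\le\sum_i(l^TQ+R)(\tilde v_i)<\frac1k\sum_iR(\tilde v_i)\le R(\tilde v_1).$$

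So $l^TQ(\tilde v_1)<0$ for every multiplier. This contradicts Theorem 4.1, since a single variation is aligned.

(b) Use $y$ itself as the extended state, so that the width is at most $n$. If the conclusion fails, Lemma 6.1 gives $\tilde v_1,\dots,\tilde v_n$ with $n\sum_iP_j(\tilde v_i)<\sum_iR(\tilde v_i)$ for all $j$. Either hypothesis gives $P_j(\tilde v_1)\le\sum_iP_j(\tilde v_i)$. With $R(\tilde v_1)$ largest, we obtain $\max_jP_j(\tilde v_1)<R(\tilde v_1)$, a contradiction. ∎

**Proof of Theorem 4.4.** Throughout, $x(t_1)=0$, and we minimize a quadratic functional $J_0$ subject to quadratic constraints $J_j\le0$, $j\ge1$. Linear constraints are added in (b) and (c). A linear or quadratic form in $x(\tau)$ is the integral of its derivative along the dynamics, so it is an allowed functional.

For (a) and (b), consider the affine space of symmetric $(k+1)\times(k+1)$ matrices of trace $-1$. Choose in it a simplex with vertices $S_0,\dots,S_N$ whose relative interior contains all the matrices

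$$S(a)=\frac1{k+1}\,1-2aa^T,\qquad |a|=1.$$

Any $k$ vectors $z_i\in\mathbb R^{k+1}$ are orthogonal to some unit vector $a$. The barycentric coordinates $l_j$ of $S(a)$ then satisfy

$$l_j>0,\qquad \sum_jl_j\,z_i^TS_jz_i=\frac{|z_i|^2}{k+1},\quad i=1,\dots,k. \tag{16}$$

(a) Choose $v_1,\dots,v_{k+1}\in Y$, a time $\tau$, and a linear map $L$ with $Ly_i(\tau)=e_i$. Put $z=Lx(\tau)$ and $J_j=z^TS_jz$. By (16), any $k$ variations have a common multiplier. Applied to one admissible control, (16) gives $\sum l_jJ_j\ge0$ with all $l_j>0$, whence $J_0\ge0$. On the other hand, $\sum_iJ_j(v_i)=-1$ for every $j$, so $Y$ has no common multiplier.

(b) Let $k=n+\rho-1$, $I=[0,\pi/2]$, $U=\mathbb R^n$ and $\dot x=u$. Expand each component as $x^i=\sum_{a\text{ odd}}\hat x^i(a)\sin at$. Parseval's identity gives

$$\int_I\big[(u^i)^2-c(x^i)^2\big]dt=\frac\pi4\sum_a(a^2-c)\,\hat x^i(a)^2.$$

Put $a_r=3^r(2\rho+1)$ for $0\le r\le\rho$. For $1\le r\le\rho$, impose the integral equality

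$$\hat x^1(a_r)=c_r\,\hat x^1(2r-1),\qquad c_r=\left(\frac{a_0^2-(2r-1)^2}{a_r^2-a_0^2}\right)^{1/2}.$$

These $\rho$ linear constraints are independent. Hence their multipliers vanish, A5 holds, and they define $Y_0=Y_\alpha$. Consider

$$J_*=\int_I\Big[|u|^2-a_0^2(x^1)^2-\sum_{i\ge2}(x^i)^2\Big]dt.$$

On $Y_0$, the contributions of the frequencies $2r-1$ and $a_r$ of $x^1$ cancel. Let $\mathcal N$ be the $(k+1)$-dimensional space with basis $f_0e_1,\dots,f_\rho e_1$ and $(\sin t)e_2,\dots,(\sin t)e_n$, where

$$f_0=\sin a_0t,\qquad f_r=\sin(2r-1)t+c_r\sin a_rt.$$

Every critical state splits as $x=x'+x''$, where $x'\in\mathcal N$ and $x''$ collects the remaining frequencies. Moreover $J_*\ge\|x''\|_{L_2}^2$, and $J_*=0$ on $\mathcal N$. Let $z$ be the coordinate vector of $x'$.

The products $f_rf_s$, $r\le s$, have distinct highest frequencies $a_r+a_s$, so they are linearly independent. It follows that the symmetrized tensor products of the basis elements of $\mathcal N$ are linearly independent matrix functions of $t$. Therefore there are continuous symmetric matrices $B_j(t)$ with $\int_I x'^TB_jx'\,dt=z^TS_jz$ on $\mathcal N$. Set

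$$J_j=\int_Ix^TB_jx\,dt+CJ_*.$$

Given $k$ critical variations, choose $l$ as in (16). Each of them satisfies

$$\sum_jl_jJ_j\ge\frac{|z|^2}{k+1}-c|z|\,\|x''\|_{L_2}+(C-c)\|x''\|_{L_2}^2,$$

where $c$ depends only on the $B_j$ and the basis. This is nonnegative for a fixed large $C$. Global minimality follows as in (a). The sum of $J_j$ over the basis of $\mathcal N$ is $-1$ for every $j$, so $Y_0$ has no common multiplier.

(c) Let $\dot x=u$ and $U=\mathbb R^n$. Write the cone as $K=\{z:a_i^Tz\le0\}$ with $a_i\ne0$, and impose $a_i^Tx(t_2)\le0$. Since $K$ has interior points, the multipliers of these constraints vanish and $\kappa(K)\ge n\ge2$.

Sums of $\kappa(K)-1$ matrices $zz^T$, $z\in K$, form a cone $\mathcal D$. It is closed, because the trace bounds the summands. Take a sum $X$ of $\kappa(K)$ such matrices with $X\notin\mathcal D$. A sufficiently narrow simplicial cone with $X$ in its interior meets $\mathcal D$ only at $0$. Write it as $\{X':\operatorname{tr}S_jX'\le0\text{ for all }j\}$, with $\operatorname{tr}S_jX<0$, and put $J_j=x(t_2)^TS_jx(t_2)$.

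Then $\max_jJ_j>0$ whenever $0\ne x(t_2)\in K$, which proves minimality. For any $\kappa(K)-1$ vectors $z_i\in K$, every convex combination $X'$ of the $z_iz_i^T$ lies in $\mathcal D$, so $\max_j\operatorname{tr}S_jX'\ge0$. The minimax theorem gives a common multiplier for the corresponding variations. The matrix $X$ excludes one for $Y_\alpha$.

(d) Let $\dot x=u$, $U=\mathbb R^n$, $k=n$, $z=x(t_2)$ and $0<c<1$. Choose finitely many unit vectors $a_j$ with $\max_j(a_j^Tz)^2>c|z|^2$ for all $z\ne0$. Every convex combination of the $a_ja_j^T$ has an eigenvalue at most $1/n$. Thus $P_j=(a_j^Tz)^2$ and $R=c|z|^2$ require a factor of at least $cn$ in Theorem 4.3(b). The problem with $J_j=(a_j^Tz)^2-c|z|^2$ has a global minimum at $0$. With $R=2c|z|^2$, it requires a constant of at least $1-1/(ck)$ in Theorem 4.3(a). Let $c\to1$.

(e) Let $\ddot x=u\ge0$ on $I=[0,2N+1]$, with $x(0)=\dot x(0)=0$. Put $I_j=[2j,2j+1]$, $m_*=\int_Iu$, $m_j=\int_{I_j}u$ and $\eta=1/(N+2)$. For $0\le j\le N$, define

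$$J_j=\frac4{\eta^2}\int_Ixu\,dt+\eta m_*^2-\int_{I_j}2\dot xu\,dt.$$

The first integral equals $\iint_{s<t}(t-s)u(s)u(t)\,ds\,dt\ge0$. The last is at most $\min\{m_*^2,2m_*m_j\}$.

If $u\ne0$ and $J_j\le0$, then $m_j\ge\eta m_*/2$. If this held for two indices, we would have $\int_I xu\,dt\ge\eta^2m_*^2/4$ and hence $J_j\ge\eta m_*^2>0$. So at most one $J_j$ is nonpositive when $u\ne0$. This proves minimality. It also shows that any $N$ variations are served by one of the $N+1$ coordinate multipliers.

Now let $v_i$ be a pulse of mass $1$ and duration $\delta$ inside $I_i$. For small $\delta$ and every $j$,

$$\sum_{i=0}^NJ_j(v_i)\le(N+1)(4\delta/\eta^2+\eta)-1<0.$$

These $N+1$ variations have no common multiplier.

For the last assertion, let $I=[0,3]$, $\dot x=u^1$ and $U=\{(u^1,u^2):u^2\ge0\}$. Put

$$\mathcal E=\int_1^3|u|^2dt,\qquad J_0=\mathcal E-\int_1^2xu^2\,dt,\qquad J_1=\mathcal E+\int_2^3xu^2\,dt,$$

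where $u^2$ denotes the second component. By the Cauchy–Schwarz inequality, $J_0\ge(1-2^{-1/2})\mathcal E$ if $x(1)\le0$, and $J_1\ge(1-2^{-1/2})\mathcal E$ if $x(1)\ge0$. Hence $J_1\le0$ implies $J_0\ge0$.

Take $x=3$ on $[1,3]$, with $u^2$ the indicator of $[1,2]$. Then take $x=-3$ on $[1,3]$, with $u^2$ the indicator of $[2,3]$. The values of $(J_0,J_1)$ are $(-2,1)$ and $(1,-2)$, so these two variations have no common multiplier. ∎

## 7. CONCLUSION

Alignment of the extended states is a first order property that guarantees a common multiplier, for convex control sets and any number of integral constraints. With regular equalities, the existence of a common multiplier on the largest linear space of critical variations is decided by its $(n+\rho)$-element subsets, and no smaller number works in general. We have not determined the best number for each individual linearization with $F'\ne0$, nor a counterpart of Theorem 4.2 without A5.
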